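# The Largest Inertia Gain of Sampled Time-Delayed Control with Only Position Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the constant inertia gain of time-delayed control can be when the acceleration of an Euler–Lagrange system is estimated from $m+1$ position samples. The setting is fast sampling with a zero-order hold and no switching term. The estimator is any scalar linear filter that is exact on quadratics. Its *inertia margin* is the largest $\beta$ such that the fast closed-loop modes are stable for all gain-to-inertia ratios in $(0,\beta)$. The usual second difference has margin $2$. The supremum over all estimators is determined for every $m\ge2$. For odd $m$ it equals $2m(1-\sin\frac{\pi}{2m})/(1+\sin\frac{\pi}{2m})$, and in general it is $2m-2\pi+o(1)$. With velocity samples it is exactly $2m$. If the noise gain of the position-only estimator is limited to a level $\nu\ge36/m^2$, the best margin is $\min\{m,m^3\nu^2\}$ up to absolute constants. In particular, the sampled algebraic (least-squares) differentiator of any fixed degree has margin $O(1/m)$. Within the margin, smooth plants with noise-free measurements track semi-globally, and the leading error term is inversely proportional to the gain.

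## Nomenclature

- $\varphi_k$: value of $\varphi$ at $t_k=kh$, taken from the right at a jump.
- $w$: the backward shift, $w\varphi_k=\varphi_{k-1}$, and the corresponding complex variable.
- $\mathbb D$: the open unit disc.
- $\langle W\rangle$: the mean $\frac1\pi\int_0^\pi W(\cos\theta)\,d\theta$ of a polynomial $W$.
- $\|\cdot\|$: Euclidean norm or induced matrix norm.

## I. Introduction

### A. Background and Motivation

Time-delayed control (TDC) steers an Euler–Lagrange (EL) system by reusing the previous torque and correcting it in proportion to an acceleration error [1], [2]. The factor of proportionality is a constant matrix $\hat M$, called the inertia gain below. The classical design condition $\|M^{-1}\hat M-I\|<1$, where $M$ is the true inertia, confines the eigenvalues of $M^{-1}\hat M$ to $(0,2)$. For a scalar gain this requires only a lower bound on the inertia, so an added payload cannot violate it.

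When only position is measured, the acceleration has to be estimated. Low-pass filtering of the estimate is known to lower the effective value of $\hat M$ [3]. Roy, Kar, Lee, Tsagarakis and Caldwell [4] therefore place the finite-window algebraic differentiator of [5] in the loop. From a continuous-time analysis they conclude that it attenuates noise without affecting the choice of $\hat M$. This raises a question about the digital implementation. *How does the admissible range of $\hat M$ depend on the estimator, and how large can a given window make it?*

Earlier work mainly analyses a given estimator. Discrete-time stability criteria for TDC appear in [6], [7], and state-dependent continuous-time bounds in [8]. Belhadjoudja [9] obtains the exact fast-sampling range $(0,2)$ for a first-order linear plant with a backward difference. Liu, Wu and Zhang [10] give an exact spectral test for multivariable PID control with backward differences, and note that other differentiators may change the fast spectrum. Related conditions and filter designs for discrete disturbance observers are given in [11], [12]. The best range over all estimators of a given memory does not appear to have been determined.

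The closest mathematical work concerns delayed feedback control of maps. Dmitrishin and Khamitova [13] and Dmitrishin et al. [14] maximize a stable gain interval over polynomials of a given degree. They prove that a certain extremal trigonometric polynomial has no sign change, which reduces their problem to inequalities of Fejér [15]. In the present problem the loop contains an integrator, and position sampling puts a zero at $w=-1$. This zero forces a sign change, so a further argument is needed.

### B. Contributions

The results concern sampled TDC with a zero-order hold, without the adaptive switching term of [4]. The same linear estimator, of memory $m\ge2$ and exact on quadratics, is used for every coordinate.

The main result, Theorem 2, is that the supremum of the inertia margin is

$$
\beta_m=\begin{cases}
2m\,\dfrac{1-\sin\frac{\pi}{2m}}{1+\sin\frac{\pi}{2m}}, & m\text{ odd},\\[3mm]
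\displaystyle\min_{0<\alpha<\frac{\pi}{2m}}2\,\frac{1-\sin\alpha}{1+\sin\alpha}\,(m+\tan\alpha\tan m\alpha), & m\text{ even}.
\end{cases}\tag{1}
$$

Explicit estimators approach this value. Thus memory can enlarge the classical range by a factor of about $m-\pi$. With velocity samples the supremum is $2m$, so a velocity sensor is asymptotically worth $\pi$ samples of memory.

Theorem 3 determines the trade-off between margin and noise gain up to absolute constants. It shows that the margin of the sampled algebraic differentiator of fixed degree tends to zero as $m$ grows. The independence of $\hat M$ from the estimator, stated in [4], therefore does not carry over to this sampled loop.

Theorem 1 connects the margin to the nonlinear plant. Its separation of fast and slow modes is a standard device; compare [9]–[11].

### C. Organization

Section II defines the margin, analyses the nonlinear loop and constructs the estimators. Section III proves their optimality and discusses parameter selection. Section IV concludes.

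## II. Controller Design

### A. Sampled TDC and Its Inertia Margin

Consider the EL system

$$
M(q)\ddot q+N(q,\dot q)=\tau,\qquad q\in\mathbb R^n,\tag{2}
$$

with reference $q^d$, tracking error $e=q-q^d$ and error state $z=(e,\dot e)$.

**Assumption 1.** The functions $M$ and $N$ are continuously differentiable, and each $M(q)$ is symmetric positive definite. The reference is $C^3$ and is bounded together with its first three derivatives.

An *estimator of memory $m$* replaces $\ddot e_k$ by $h^{-2}D(w)e_k$, where $D(w)=\sum_{j=0}^m d_jw^j$ is real. It is required to be exact on quadratics, which means

$$
D(w)=(1-w)^2F(w),\qquad F(w)=\sum_{j=0}^{m-2}f_jw^j,\qquad F(1)=1.\tag{3}
$$

Its *noise gain* is $\nu(D)=\sum_j|d_j|$. The worst-case amplification of bounded position noise is $h^{-2}\nu(D)$.

Let $E$ be any real polynomial of degree at most $m-1$ with $E(1)=1$. The torque equals $\tau_k$ on $[t_k,t_{k+1})$, where for $k\ge m$

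$$
\tau_k=\tau_{k-1}-\hat M\big[h^{-2}D(w)+h^{-1}K_2(1-w)E(w)+K_1\big]e_k.\tag{4}
$$

Here $\hat M$ is symmetric positive definite. The gains $K_1,K_2$ make $A$ Hurwitz, where

$$
A=\begin{bmatrix}0&I\\-K_1&-K_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix}.
$$

Law (4) is the sampled nominal part of the controller in [4], with the estimators applied to $e$ instead of $q$. This change affects only the feedforward. An estimate delayed by one step, as in [4], corresponds to $d_0=0$.

Define

$$
G(w)=\tfrac12w(1+w)F(w),\qquad \chi_b(w)=1-w+bG(w).\tag{5}
$$

The *inertia margin* is

$$
\beta(D)=\sup\{\beta\ge0:\ \chi_b\text{ has no zero in }\overline{\mathbb D}\text{ for }0<b<\beta\}.
$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Suppose that the eigenvalues of $M(q)^{-1}\hat M$ lie in $(0,\beta(D))$ for every $q$. For each $r>0$ there are $h_0,C>0$ with the following property. If $h<h_0$, $\|z(0)\|\le r$ and $\|\tau_j\|\le r$ for $0\le j<m$, then the solution of (2), (4) exists for all $t\ge0$, both $z$ and $\tau$ are bounded, and*

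$$
\limsup_{t\to\infty}\|e(t)-hy(t)\|\le Ch^2.\tag{6}
$$

*Here $y$ solves $\ddot y+K_2\dot y+K_1y=-\hat M^{-1}\dot\tau^d$ with zero initial data, and $\tau^d=M(q^d)\ddot q^d+N(q^d,\dot q^d)$.*

*(b) Let $M$ be constant, $N=0$ and $q^d=0$. If $\chi_b$ has a zero in $\mathbb D$ for some eigenvalue $b$ of $M^{-1}\hat M$, then the loop has an exponentially growing solution for every sufficiently small $h$.*

*Proof.* Put $\sigma=\ddot e+K_2\dot e+K_1e$. Then

$$
\dot z=Az+B\sigma,\qquad \sigma=M(q)^{-1}[\tau-\phi(z,t)],\tag{7}
$$

where $\phi=N+M(\ddot q^d-K_2\dot e-K_1e)$ and $\phi(0,t)=\tau^d(t)$.

**(1) Fast recursion.** Let $k\ge m$. Suppose that $\|z\|\le\rho_1$ on $[0,t_k]$ and $\|\sigma_j\|\le\rho_2$ for $j<k$. By (7), the quantities $\tau,\sigma,\dot z$ and, between samples, $\dot\sigma$ are bounded on $[0,t_k)$ in terms of $\rho_1,\rho_2$. The constants in $O(\cdot)$ may depend on $\rho_1,\rho_2$, but not on $h$ or $k$.

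The second difference $h^{-2}(1-w)^2e_j$ is an average of $\ddot e$ that gives weight $\frac12$ to each of the last two sampling intervals. Hence

$$
h^{-2}D(w)e_k=G(w)\sigma_k-K_2\dot e_k-K_1e_k+O(h).
$$

Also $h^{-1}(1-w)E(w)e_k=\dot e_k+O(h)$. Since $\sigma$ jumps by $M(q_k)^{-1}(\tau_k-\tau_{k-1})$ at $t_k$, law (4) gives

$$
\sigma_k=\sigma_{k-1}-M(q_k)^{-1}\hat M\,G(w)\sigma_k+O(h).\tag{8}
$$

With $\eta_k=(\sigma_k,\dots,\sigma_{k-m+1})$, this reads $\eta_k=\Gamma(q_k)\eta_{k-1}+O(h)$. The nonzero eigenvalues of the companion matrix $\Gamma(q)$ are reciprocals of zeros of $\chi_b$, with $b$ an eigenvalue of $M(q)^{-1}\hat M$. In part (a), each $\Gamma(q)$ is therefore Schur stable.

**(2) Boundedness.** Let $\|e^{At}\|\le C_1e^{-at}$ with $a>0$, and set $\rho_1=C_1r+1$. While $\|z\|\le\rho_1$, the position stays in a compact set and has bounded speed. By compactness there is an integer $l$ with $\|\Gamma(q)^l\|\le\frac14$ on this set. For small $h$, every product of $l$ consecutive matrices $\Gamma(q_k)$ then has norm at most $\frac12$. A product of $j$ consecutive matrices thus has norm at most $C_2\mu^j$, where $C_2\ge1$ and $\mu<1$ do not depend on $\rho_2$ or $h$.

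By (7), $\|\eta_{m-1}\|\le r_1$, where $r_1$ is determined by $r$ and $\rho_1$. Set $\rho_2=C_2r_1+1$. For small $h$, induction on $k$ gives

$$
\|\eta_k\|\le C_2r_1\mu^{k-m+1}+O(h)\le\rho_2
$$

as long as $\|z\|\le\rho_1$. The first $m$ intervals and the geometric term together contribute $O(h)$ to the time integral of $\|\sigma\|$. Hence (7) yields

$$
\|z(t)\|\le C_1re^{-at}+O(h)<\rho_1.
$$

The level $\rho_1$ is never reached, so the solution is global and bounded. For large $t$, all of $z$, $\sigma$, $\ddot e$ and $\tau-\tau^d$ are $O(h)$.

**(3) Leading error term.** Summing (4) puts TDC in its known PID form [16]: the vector

$$
I_0=h^{-1}(1-w)F(w)e_k+K_2E(w)e_k+hK_1\sum_{j=0}^ke_j+h\hat M^{-1}\tau_k
$$

does not depend on $k\ge m$. Let $\bar e=e_k$ on $[t_k,t_{k+1})$, and define

$$
\zeta=\dot e+K_2e+K_1\int_0^t\bar e+h\hat M^{-1}\tau^d-I_0.
$$

Step (2) shows that, for large $t$,

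$$
\zeta=O(h^2),\qquad \dot\zeta=\sigma+h\hat M^{-1}\dot\tau^d+O(h^2).
$$

Therefore $\tilde z=z-h(y,\dot y)-B\zeta$ eventually satisfies $\dot{\tilde z}=A\tilde z+O(h^2)$. This proves (6).

**(4) Instability.** In part (b) the sampled plant is exactly

$$
(1-w)\dot e_k=hwM^{-1}\tau_k,\qquad (1-w)e_k=\tfrac h2(1+w)\dot e_k.
$$

A nonzero solution proportional to $w^{-k}$ exists whenever $w\ne0,1$ is a zero of

$$
\det\!\Big[(1-w)^3I+\tfrac12w(1+w)M^{-1}\hat M\big(DI+h(1-w)EK_2+h^2K_1\big)\Big].
$$

This polynomial equals $1$ at $w=0$. As $h\to0$ it tends to $(1-w)^{2n}\prod_b\chi_b(w)$, with the product over the eigenvalues of $M^{-1}\hat M$. By Hurwitz's theorem it has a zero with $0<|w|<1$ for all small $h$. The real or imaginary part of the corresponding solution grows exponentially. ∎

### B. Estimators with a Large Margin

By (6), multiplying $\hat M$ by a scalar divides the leading error by that scalar. To find estimators that permit a large gain, the margin is first expressed through values on the unit circle.

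Let $P(w)=1-w+\sum_{j=1}^mc_jw^j$ be real with $P(1)>0$, and put $p=P/(1-w)$. For $w=e^{i\theta}$, $0<\theta\le\pi$, and $x=\cos\theta$,

$$
p(w)=1-\tfrac12R(x)+\tfrac i2\cot\tfrac\theta2\;T(x),\tag{9}
$$

where $T$ and $R$ are the polynomials

$$
T(x)=\sum_jc_j\frac{\cos(j-\frac12)\theta}{\cos\frac\theta2},\qquad
R(x)=\sum_jc_j\frac{\sin(j-\frac12)\theta}{\sin\frac\theta2}.
$$

The map $(c_j)\mapsto T$ is a linear bijection onto the polynomials of degree at most $m-1$, and $T(1)=P(1)$. Moreover,

$$
R(\xi)=\Big\langle\frac{(1+x)T(x)-(1+\xi)T(\xi)}{x-\xi}\Big\rangle,\qquad R(-1)=\langle T\rangle.\tag{10}
$$

This follows from $(1+x)T=\sum_j c_j[\cos j\theta+\cos(j-1)\theta]$ and the classical integral

$$
\frac1\pi\int_0^\pi\frac{\cos j\theta-\cos j\psi}{\cos\theta-\cos\psi}\,d\theta=\frac{\sin j\psi}{\sin\psi}.
$$

For $P=\chi_b$, equation (5) gives

$$
T(\cos\theta)=b\sum_jf_j\cos(j+1)\theta=-\frac{b\operatorname{Re}D(e^{i\theta})}{4\sin^2\frac\theta2}.\tag{11}
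$$

Thus position-only estimators correspond exactly to the constraint $\langle T\rangle=0$. For these estimators one also has

$$
|p(w)-1|\le\frac{b\,\nu(D)}{|1-w|^3},\qquad w\in\overline{\mathbb D}\setminus\{1\}.\tag{12}
$$

Call $P$, or $T$, *admissible* if $p$ takes no value in $(-\infty,0]$ on $\mathbb D$. A *sign change* of $T$ means a zero of odd order in $(-1,1)$.

**Lemma 1.**

*(a) $P$ is admissible if and only if $\langle T\rangle\le2$ and $R\le2$ at every sign change of $T$. In particular, if all real values of $p$ on the unit circle are positive, then $P$ has no zero in $\overline{\mathbb D}$.*

*(b) For $\beta>0$, the polynomial $\chi_\beta$ is admissible if and only if no $\chi_b$ with $0<b<\beta$ vanishes in $\mathbb D$.*

*Proof.* (a) Let $P$ be admissible, and suppose $p(w_0)<0$ with $|w_0|=1$. On the intersection of $\mathbb D$ with a small disc about $w_0$, the function $\operatorname{Im}p$ cannot vanish, so it has constant sign. Hence $w_0\ne-1$, and $T$ does not change sign at $\operatorname{Re}w_0$. By (9) and (10), the stated conditions hold.

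Conversely, assume these conditions. For all but finitely many $a>0$, the curve $p(e^{i\theta})+a$, $0<\theta\le\pi$, avoids the origin. Its argument starts at $\pi/2$. It passes between the two half-planes only through the positive real axis, and it ends on that axis. Its argument therefore changes by $-\pi/2$, while that of $1-w$ changes by $\pi/2$. By symmetry and the argument principle, $P+a(1-w)$ has no zero in $\mathbb D$. The open set $p(\mathbb D)$ thus meets $(-\infty,0]$ in at most finitely many points, and hence not at all.

(b) Let $p=\chi_\beta/(1-w)$. Then $\chi_b/(1-w)=(b/\beta)(p+\beta/b-1)$. The number $\beta/b-1$ ranges over $(0,\infty)$, and $p(\mathbb D)$ is open. ∎

For a polynomial $V$ of degree at most $m-2$, put

$$
\xi=\frac{\langle xV\rangle}{\langle V\rangle},\qquad
\Phi(V)=\frac{2V(1)\langle(1-x)V\rangle}{\langle V\rangle\langle(1+x)V\rangle}
=\frac{2V(1)}{\langle V\rangle}\,\frac{1-\xi}{1+\xi}.\tag{13}
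$$

If $V$ is nonzero and nonnegative on $[-1,1]$, these are well defined and $|\xi|<1$.

**Lemma 2.** *Let $V$ be positive on $[-1,1]$, except possibly for a zero at $\xi$. The estimator defined by*

$$
\sum_jf_j\cos(j+1)\theta=\frac{(x-\xi)V(x)}{(1-\xi)V(1)}\tag{14}
$$

*has margin $\Phi(V)$.*

*Proof.* The right side has mean zero and equals $1$ at $x=1$, so it defines an estimator. For $P=\chi_b$, the only zero of $T$ in $[-1,1]$ is $\xi$, and (10) gives $R(\xi)=2b/\Phi(V)$. The only real values of $p$ on the circle are therefore $1$ and $1-b/\Phi(V)$. Lemma 1(a) applies for $b<\Phi(V)$, and $\chi_b$ has a zero on the circle for $b=\Phi(V)$. ∎

**Lemma 3.** *For every $m\ge2$ there is a nonzero $V$ of degree at most $m-2$, nonnegative on $[-1,1]$, with $\Phi(V)=\beta_m$. If $m$ is even, every such $V$ satisfies $\Phi(V)\le\beta_m$.*

*Proof.* By the Fejér–Riesz theorem [15], these polynomials are exactly those of the form

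$$
V(\cos\theta)=\Big|\sum_{j=1}^{m-1}v_je^{ij\theta}\Big|^2,\qquad 0\ne v\in\mathbb R^{m-1}.
$$

Let $(Jv)_j=(v_{j-1}+v_{j+1})/2$ with $v_0=v_m=0$, and let $\mathbf 1$ be the vector of ones. Then

$$
V(1)=(\mathbf 1^Tv)^2,\qquad\langle V\rangle=\|v\|^2,\qquad\langle xV\rangle=v^TJv.
$$

The least eigenvalue of $J$ is $-\cos(\pi/m)$, with eigenvector $((-1)^j\sin(j\pi/m))_j$. Write $s=\sin\alpha$ and $\gamma=\cos2\alpha$.

**Case (i): $m$ odd.** Take $\alpha=\pi/(2m)$ and

$$
v_j=1-(-1)^j\Big[\cos\frac{j\pi}m-\sqrt{2/s-1}\,\sin\frac{j\pi}m\Big].\tag{15}
$$

Then $v_0=v_m=0$ and $(J+\gamma I)v=(1+\gamma)\mathbf 1$. Since $-e^{i\pi/m}$ is an $m$th root of unity other than $\pm1$, summation gives $\mathbf 1^Tv=m$ and $\|v\|^2=m(1+s)/s$. The identity $(\xi+\gamma)\|v\|^2=(1+\gamma)m$ now gives $1+\xi=2s$. By (13), $\Phi(V)=\beta_m$.

**Case (ii): $m$ even.** For $0<\alpha<\pi/(2m)$, the matrix $J+\gamma I$ is positive definite. The vector

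$$
v_j^\alpha=1-(-1)^j\frac{\cos(2j-m)\alpha}{\cos m\alpha}\tag{16}
$$

solves $(J+\gamma I)v^\alpha=(1+\gamma)\mathbf 1$. A telescoping sum gives $\mathbf 1^Tv^\alpha=S:=m+\tan\alpha\tan m\alpha$. By Cauchy–Schwarz, every $v$ satisfies

$$
(\mathbf 1^Tv)^2\le\frac{S}{1+\gamma}\,(\xi+\gamma)\|v\|^2.
$$

Furthermore,

$$
\frac{(\xi+\gamma)(1-\xi)}{1+\xi}=2(1-s)^2-\frac{(1+\xi-2s)^2}{1+\xi}.
$$

Hence $\Phi(V)\le2S(1-s)/(1+s)$ for every $\alpha$. Equality holds if $v=v^\alpha$ and $1+\xi=2s$.

For $v=v^\alpha$ and small $\alpha$, one has $1+\xi\ge1-\cos(\pi/m)>2s$. As $\alpha\to\pi/(2m)$, the direction of $v^\alpha$ tends to that of the lowest eigenvector. Then $1+\xi-2s$ tends to $2\sin^2\frac\pi{2m}-2\sin\frac\pi{2m}<0$. Some intermediate $\alpha$ gives equality, and this $\alpha$ attains the minimum in (1). ∎

The next family has at most four nonzero coefficients and an adjustable noise gain.

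**Lemma 4.** *For an integer $1\le\ell\le m/2$, let*

$$
D(w)=\frac2{m+\ell}\Big[\frac{2-3w^\ell+w^{2\ell}}{\ell}-\frac{1-w^m}{m}\Big].\tag{17}
$$

*This is an estimator with*

$$
\nu(D)=\frac{12}{\ell(m+\ell)},\qquad \beta(D)\ge\frac{m+\ell}{12\ell^2}.
$$

*Proof.* Direct calculation gives $D(1)=D'(1)=0$ and $D''(1)=2$, which is (3). Only $d_\ell$ is negative, so $\nu(D)=2|d_\ell|$. For $0<\theta<\pi/(3\ell)$,

$$
-\frac{m+\ell}2\operatorname{Re}D(e^{i\theta})=\frac{(2\cos\ell\theta-1)(1-\cos\ell\theta)}\ell+\frac{1-\cos m\theta}m>0.
$$

By (11), $p$ is not real there. For $\pi/(3\ell)\le\theta\le\pi$ one has $|1-w|\ge1/\ell$, so (12) gives $|p-1|<1$ whenever $b<1/(\ell^3\nu(D))$. Lemma 1(a) completes the proof. ∎

### C. Comparison with Existing Estimators

The choice $V=1$ in Lemma 2 gives the usual second difference, with margin $2$. The choice $V=x^2$ gives the estimate

$$
\frac{3e_k-6e_{k-1}+4e_{k-2}-2e_{k-3}+e_{k-4}}{4h^2},
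$$

whose margin is exactly $4$.

The algebraic differentiator of [4], [5] has a polynomial kernel of degree $\Lambda$ and is exact on polynomials of that degree. The sampled estimator with the same two properties is the causal least-squares differentiator [17]. Denote it by $D_{m,\Lambda}$, where $2\le\Lambda\le m$.

For $\Lambda=2$ its margin can be computed exactly. Here $f_j\propto(j+1)(j+2)(m-1-j)(m-j)$, since this makes $d_j$ quadratic in $j$. The coefficients $g_j$ of $G$ are positive, symmetric and unimodal, and

$$
p=1+\frac{ib\,e^{im\theta/2}a(\theta)}{2\sin\frac\theta2},\qquad a(\theta)=\sum_{j=1}^mg_j\cos\big(j-\tfrac{m+1}2\big)\theta.
$$

Real values other than $1$ occur only at odd multiples of $\pi/m$. One has $|a|\le1$, and Chebyshev's sum inequality gives $a(\pi/m)\ge1/(m\sin\frac\pi{2m})>\frac12$. Since $\sin\frac{3\pi}{2m}\ge2\sin\frac\pi{2m}$ for $m\ge3$, the least real value occurs at $\theta=\pi/m$. By Lemma 1(a),

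$$
\beta(D_{m,2})=\frac{2\sin\frac\pi{2m}}{a(\pi/m)}\le\frac{\pi^2}{2m}.
$$

The table compares this margin with (1), to two decimals.

| $m$ | 2 | 3 | 4 | 5 | 7 | 11 |
|---|---|---|---|---|---|---|
| $\beta_m$ | 2 | 2 | 5.20 | 5.28 | 8.90 | 16.52 |
| $\beta(D_{m,2})$ | 2 | 1.33 | 0.99 | 0.79 | 0.56 | 0.35 |

## III. Optimality and Parameter Selection

### A. The Largest Margin

Lemma 2 treats polynomials $T$ with a single sign change. It remains to show that additional sign changes cannot improve on (1). The reduction to sign changes and the device of moving zeros along the unit circle come from [13], [14]. The further step is to classify the extremal polynomials by an orthogonality relation.

For comparison, suppose that velocity is also sampled. The acceleration estimate may then be

$$
h^{-1}\sum_{j=1}^mg_j(\dot e_{k-j+1}-\dot e_{k-j}),\qquad \sum_j g_j=1.
$$

Recursion (8) holds with $G=\sum_jg_jw^j$, which need not vanish at $-1$. The definition of the margin and Lemma 1 apply unchanged.

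**Theorem 2.** *Let $m\ge2$.*

*(a) The supremum of $\beta(D)$ over the estimators (3) is $\beta_m$. If $\beta>\beta_m$, then for every such estimator some $\chi_b$ with $0<b<\beta$ has a zero in $\mathbb D$. As $m\to\infty$, $\beta_m=2m-2\pi+O(m^{-1/2})$.*

*(b) The supremum of the margin over all real $G$ of degree at most $m$ with $G(0)=0$ and $G(1)=1$ is $2m$.*

*Proof.* Apply Lemma 2 to $V+\varepsilon$, with $V$ from Lemma 3, and let $\varepsilon\downarrow0$. This shows that the supremum in (a) is at least $\beta_m$. By Lemma 1(b), the upper bound and the assertion about zeros follow once it is shown that

$$
T\text{ admissible and }\langle T\rangle=0\quad\Longrightarrow\quad T(1)\le\beta_m.\tag{18}
$$

An admissible $P$ has $P(0)=1$ and no zero in $\mathbb D$, so its coefficients are bounded in terms of $m$. By Hurwitz's theorem, a limit of admissible polynomials with $P(1)>0$ is admissible. Hence $T(1)$ attains a maximum on the class in (18). Fix a maximizer. Call a sign change *active* if $R=2$ there.

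**(1) Exactly one sign change is active.** If none were active, a slightly larger multiple of $T$ would be admissible.

Let $x_1$ be active. By (9), $1-2x_1w+w^2$ divides $P$. Replace this factor by $1-2x_1'w+w^2$, with $x_1'$ close to $x_1$. On the circle, both $p$ and $T$ are multiplied by the real function $(x-x_1')/(x-x_1)$. The sign change at $x_1$ disappears, and the new $p$ vanishes at $x_1'$. At the other sign changes and at $x=-1$ the multiplier is positive. By Lemma 1(a), this operation preserves admissibility.

If two distinct sign changes $x_1,x_2$ were active, move them slightly towards each other while keeping $u_1u_2$ fixed, where $u_i=1+x_i$. This preserves $P(-1)=2-\langle T\rangle$. It decreases $u_1+u_2$, and so increases

$$
(1-x_1)(1-x_2)=4-2(u_1+u_2)+u_1u_2.
$$

Then $P(1)$ increases, a contradiction.

**(2) The stationarity relation.** Let $\xi$ be the active sign change, and write $T=(x-\xi)V$. By (10), the conditions $\langle T\rangle=0$ and $R(\xi)=2$ say that

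$$
\langle xV\rangle=\xi\langle V\rangle,\qquad\langle(1+x)V\rangle=2.\tag{19}
$$

Thus $\langle V\rangle=2/(1+\xi)>0$ and $T(1)=\Phi(V)$.

Let $K=\{x\in[-1,1]:R(x)\ge2\}$. Since $R(-1)=0$ and $V(1)>0$, every zero of $V$ in $K$ lies in $(-1,1)$. By step (1), each has even order. Write $V=Z^2U$, where $Z$ is monic of degree $k$ with all zeros in $K$, and $U$ has no zero in $K$. Then $Z$ and $U$ are coprime, and

$$
\deg U\le\Delta:=m-2-2k.
$$

Perturb $Z$ and $U$ by small real polynomials $\delta Z$ and $\delta U$ of degrees at most $k-1$ and $\Delta$. Rescale $V$ and redefine $\xi$ so that (19) still holds. The new $T$ has mean zero, and $R=2$ at the new $\xi$. Its other sign changes are zeros of the new $U$. These stay outside a fixed neighbourhood of $K$, so $R<2$ there by compactness. The new $T$ is therefore admissible, and $T(1)=\Phi(V)$ still holds.

It follows that $\Phi$ is stationary at $V$ in every direction

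$$
W=Z\,(2U\,\delta Z+Z\,\delta U).
$$

By coprimality and a dimension count, the bracket ranges over all polynomials of degree at most $k+\Delta$. Differentiating $\log\Phi$ gives

$$
\frac{W(1)}{V(1)}=\frac1{\langle V\rangle}\Big\langle\Big(1+\frac{2(x-\xi)}{1-\xi^2}\Big)W\Big\rangle.
$$

Write $1+\xi=2\sin\alpha$ with $0<\alpha<\pi/2$, and put $\gamma=\frac12(1-\xi^2)-\xi=\cos2\alpha$. The relation becomes

$$
\langle(x+\gamma)ZY\rangle=\frac{4(1-\sin\alpha)^2}{T(1)}\,Z(1)Y(1)\qquad(\deg Y\le k+\Delta).\tag{20}
$$

**(3) Classification.** Let $H=(1-x)(x+\gamma)Z$, which has degree $k+2$. Taking $Y$ divisible by $1-x$ in (20) shows that $H$ is orthogonal, with respect to $\langle\cdot\rangle$, to all polynomials of degree at most $k+\Delta-1$.

**Case (i): $\Delta\ge2$.** Then $H$ is a nonzero multiple of $\cos(k+2)\theta$. This contradicts $H(1)=0$.

**Case (ii): $\Delta=1$.** Here $m=2k+3$ is odd. Orthogonality and $H(1)=0$ force $H=c[\cos(k+1)\theta-\cos(k+2)\theta]$ with $c\neq0$. Equivalently,

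$$
(x+\gamma)Z=c\,\frac{\sin(m\theta/2)}{\sin(\theta/2)}.
$$

The right side has mean $c$ and equals $cm$ at $x=1$. Equation (20) with $Y=1$ yields

$$
T(1)=\frac{4m(1-\sin\alpha)^2}{1+\gamma}=2m\,\frac{1-\sin\alpha}{1+\sin\alpha}.
$$

The factor $x+\gamma$ vanishes at $\theta=\pi-2\alpha$, so this angle is a multiple of $2\pi/m$. Since $m$ is odd, $\alpha\ge\pi/(2m)$. Hence $T(1)\le\beta_m$.

**Case (iii): $\Delta=0$.** Here $m$ is even and $U$ is a positive constant. Thus $V\ge0$, and Lemma 3 gives $T(1)\le\beta_m$.

This proves (18). The asymptotic formula is immediate for odd $m$. For even $m$, dropping the tangent term in (1) gives the lower estimate, and the choice $\alpha=\pi/(2m)-m^{-3/2}$ gives the upper estimate.

**(4) Proof of (b).** If $T>0$ on $[-1,1]$, the only real value of $p$ on the circle is $p(-1)$. The corresponding $G$ therefore has margin $2T(1)/\langle T\rangle$. For $T=|\sum_{j=0}^{m-1}e^{ij\theta}|^2+\varepsilon$, this tends to $2m$ as $\varepsilon\downarrow0$.

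For the upper bound, maximize $T(1)$ over all admissible $T$. No sign change is active, since moving one to the left as in step (1) would increase $P(1)$. Scaling then shows that $\langle T\rangle=2$, so $-1\in K$. Write

$$
T=(1+x)^\iota Z^2U,\qquad \iota\in\{0,1\},
$$

with $Z$ and $U$ as in step (2), and now set $\Delta=m-1-\iota-2k$.

Small perturbations of $Z$ and $U$, rescaled to $\langle T\rangle=2$, remain admissible. Thus $T(1)/\langle T\rangle$ is stationary. As before, $H=(1-x)(1+x)^\iota Z$ is orthogonal to all polynomials of degree at most $k+\Delta-1$.

Suppose that $\Delta\ge1$. If $\iota=0$, then $H$ is a nonzero multiple of $\cos(k+1)\theta$ vanishing at $x=1$. If $\iota=1$, it is a nonzero combination of $\cos(k+1)\theta$ and $\cos(k+2)\theta$ vanishing at both $x=\pm1$. Both are impossible. So $\Delta=0$ and $T\ge0$ on $[-1,1]$. The Fejér–Riesz theorem and Cauchy–Schwarz give Fejér's inequality $T(1)\le m\langle T\rangle=2m$. ∎

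### B. Margin versus Noise Gain

Long windows are normally chosen to attenuate noise. The next theorem shows how much margin this costs, and that the family (17) is optimal up to an absolute factor. No attempt is made to optimize the constants.

**Theorem 3.** *Let $m\ge2$. Every estimator (3) satisfies*

$$
\beta(D)\le\min\{2m,\;2^{24}m^3\nu(D)^2\}.\tag{21}
$$

*Conversely, for every $\nu\ge36/m^2$, some estimator (17) satisfies*

$$
\nu(D)\le\nu,\qquad\beta(D)\ge\min\Big\{\frac m{12},\frac{m^3\nu^2}{6912}\Big\}.
$$

*Proof.* The bound $2m$ follows from Theorem 2(b). For the other bound, write $\beta=\beta(D)$ and $\nu=\nu(D)$, and assume $\beta>0$. By Lemma 1(b), $P=\chi_\beta$ is admissible.

**(1) Growth of $p$ near $w=1$.** Put $\delta=(\beta\nu)^{1/3}$. By (12), $|p|\le2$ wherever $|1-w|\ge\delta$. Let $a=\max\{1-\delta,0\}$, so that $0<p(a)\le2$.

The principal root $u=\sqrt p$ has positive real part in $\mathbb D$. With $\varrho=|w-a|/|1-aw|$, the Schwarz lemma gives

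$$
|u(w)|\le u(a)\frac{1+\varrho}{1-\varrho}\le\frac{4u(a)}{1-\varrho^2}
=\frac{4u(a)|1-aw|^2}{(1-a^2)(1-|w|^2)}.
$$

If $|1-w|\le\delta$, then $|1-aw|\le1-a^2\le2\delta$. On the circle $|w|=r$ with $r^2=1-1/m$, it follows that

$$
|p(w)|\le\max\{2,\;128m^2\delta^2\}.
$$

**(2) Use of the degree.** The function $P(w)/((w-r^2)w^{m-1})$ is analytic on $|w|\ge r$, including infinity, and equals $m\beta$ at $w=1$. On $|w|=r$ one has $|w-r^2|=r|1-w|$, so its modulus there is $r^{-m}|p|\le2|p|$. The maximum principle gives

$$
m\beta\le\max\{4,\;256m^2(\beta\nu)^{2/3}\}.
$$

Hence $\beta\le\max\{4/m,2^{24}m^3\nu^2\}$. Exactness on quadratics gives $2=\sum_j j^2d_j\le m^2\nu$, so $4/m\le m^3\nu^2$. This proves (21).

**(3) Attainment.** Given $\nu\ge36/m^2$, take $\ell=\lceil12/(m\nu)\rceil$. Then $\ell\le\lceil m/3\rceil\le m/2$ and $\ell\le\max\{1,24/(m\nu)\}$. Lemma 4 gives both inequalities. ∎

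**Corollary 1.** *For every $\Lambda\ge2$ there is a constant $C_\Lambda$ such that $D_{m,\Lambda}$ and its delayed version $wD_{m,\Lambda}$ have margin at most $C_\Lambda/m$ for all $m\ge\Lambda$.*

*Proof.* The coefficients of $D_{m,\Lambda}$ are $d_j=m^{-3}\Omega_m(j/m)$, where $\Omega_m$ has degree at most $\Lambda$ and

$$
\frac1m\sum_{j=0}^m\Omega_m(j/m)Y(j/m)=Y''(0)\qquad(\deg Y\le\Lambda).
$$

In the monomial basis, the matrices of these equations converge to the nonsingular Hilbert matrix. The polynomials $\Omega_m$ are therefore uniformly bounded on $[0,1]$. Both estimators have noise gain $O(m^{-2})$ and memory at most $m+1$, so (21) applies. ∎

For a fixed window duration $\varsigma=mh$, the margin of these estimators is at most $C_\Lambda h/\varsigma$. Faster sampling thus drives it to zero.

### C. Selection of Parameters

Suppose that the designer knows only a constant lower bound $M(q)\succeq M_0\succ0$. Let $\lambda$ be the largest eigenvalue of $M_0^{-1}\hat M$.

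**Corollary 2.** *If $\lambda<\beta_m$, a single estimator of memory $m$ gives the conclusion of Theorem 1(a) for every plant satisfying Assumption 1 and $M(q)\succeq M_0$. The constants $h_0$ and $C$ may depend on the plant. If $\lambda>\beta_m$, then for every estimator of memory $m$ there is $c>1$ such that the plant $cM_0\ddot q=\tau$ is unstable under (4) for all sufficiently small $h$.*

*Proof.* The eigenvalues of $M(q)^{-1}\hat M$ lie in $(0,\lambda]$, so the first claim follows from Theorems 1(a) and 2(a). For the second, Theorem 2(a) provides $b\in(0,\lambda)$ such that $\chi_b$ vanishes in $\mathbb D$. Take $c=\lambda/b$ and apply Theorem 1(b). ∎

A design can proceed as follows. Choose $K_1,K_2$ for the desired error dynamics and $\hat M$ from (6). Choose $m$ with $\beta_m>\lambda$. Form $V$ from (15), or from (16) with the value of $\alpha$ found in Lemma 3. Add a small positive constant to $V$, and read the estimator from (14). If noise is the main constraint, use (17) with $\ell$ as in Theorem 3.

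The margin does not measure the damping of the fast modes, so designs close to the optimum may require a very small $h$. The noise gain refers to the acceleration estimate, which (4) further multiplies by $\hat M$.

## IV. Conclusion

In sampled TDC with only position feedback, the admissible inertia gain depends strongly on the acceleration estimator. Among scalar linear estimators of memory $m$ that are exact on quadratics, the supremum of the margin is given by (1). It falls short of the value $2m$ available with velocity samples by $2\pi+o(1)$. Under a noise bound $\nu\ge36/m^2$, the best margin has order $\min\{m,m^3\nu^2\}$, and four coefficients suffice to attain this order. The exact optimum under exactness on higher-degree polynomials, or under a prescribed damping of the fast modes, is not determined here.
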